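# A Short Proof that Standpoint Linear Temporal Logic is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

*Standpoint linear temporal logic* (SLTL) extends linear temporal logic (LTL) with modalities for reasoning about several viewpoints. Its satisfiability problem was originally stated to be PSPACE-complete. That statement is false: Demri and Wałęga showed that the problem is EXPSPACE-complete, importing both bounds from the product logic LTL×S5. In this paper, we give a short, self-contained proof of the corrected theorem for the whole logic. For the upper bound, six formula schemata translate SLTL into LTL at exponential cost. For the lower bound, one binary counter lets a formula refer to a moment exponentially far ahead. Savitch's theorem and the space hierarchy theorem are the only external results that these proofs use.

## 1 Introduction

Agents who specify the same system may disagree about how it evolves. To model such situations, Gigante, Gómez Álvarez, and Lyon (2023) combined standpoint logic (Gómez Álvarez and Rudolph 2021) with LTL (Pnueli 1977). In the resulting logic, SLTL, each standpoint denotes a set of infinite state sequences, and modalities quantify over these sets.

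Their main theorem (Theorem 28) states that SLTL satisfiability is PSPACE-complete. **That theorem is false, so it cannot be given a simpler proof.** Demri and Wałęga (2024) discovered this and established the correct classification, EXPSPACE-completeness. They give brief reductions to and from LTL×S5, so the substance of their proof lies in two theorems on that logic (Gabbay et al. 2003, Theorems 5.43 and 6.65). In that line of work (see also Hodkinson et al. 2003), the upper bound is obtained by cutting and splicing quasi-models into an ultimately periodic one of bounded length. The lower bound encodes a corridor tiling problem by coordinating a shared counter with counters on individual sequences.

In this paper, we prove the corrected theorem directly, with no restriction on formulae or structures. We give:

1. An explicit exponential translation from SLTL into LTL;
2. A proof of its soundness and completeness that never shortens a model or bounds the time taken to fulfil an eventuality;
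3. A hardness proof with one counter per sequence, no shared counter, and no uniqueness constraints on the encoded symbols. It also refutes the PSPACE bound unconditionally.

The classification is due to the authors above, and the ingredients also have known sources. Atoms and their successor relation are standard for LTL (Sistla and Clarke 1985). Recording only the set of atoms at each moment is the *quasi-model* method (Wolter and Zakharyaschev 1998). Our marks are a form of the *breakpoint* construction of Miyano and Hayashi (1984). Lemma 3 is the reduction of Demri and Wałęga. Measuring long distances along other sequences goes back to the *yardsticks* of Halpern and Vardi (1989), and Demri and Wałęga (2024, Proposition 6) already start a counter under a diamond at every moment. Our contribution is to arrange these ideas into a short and complete argument.

Section 2 recalls the logic. Section 3 defines the translation, and Section 4 proves it correct. Section 5 establishes both complexity bounds, and Section 6 concludes.

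## 2 Standpoint Linear Temporal Logic

We first fix the language and its semantics, and then reduce all standpoints to one.

### 2.1 Language

**Definition 1** (Formulae). Let $\mathcal P$ be a countably infinite set of propositional variables, and $\mathcal S$ a set of standpoint symbols that includes the universal standpoint $*$. Formulae are given by
$$\varphi ::= p \mid s\preceq s' \mid \neg\varphi \mid \varphi\wedge\varphi \mid \mathsf X\varphi \mid \varphi\,\mathcal U\,\varphi \mid \Diamond_s\varphi,$$
where $p\in\mathcal P$ and $s,s'\in\mathcal S$. The *size* $|\Phi|$ of a finite set of formulae is its number of distinct subformulae.

The other Boolean connectives are abbreviations, as are
$$\mathsf F\alpha:=\top\,\mathcal U\,\alpha,\qquad \mathsf G\alpha:=\neg\mathsf F\neg\alpha,\qquad \alpha\,\mathcal R\,\beta:=\neg(\neg\alpha\,\mathcal U\,\neg\beta),\qquad \Box_s\alpha:=\neg\Diamond_s\neg\alpha.$$
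Unfolding them increases the size only linearly. Empty conjunctions are true and empty disjunctions are false. We write $\Diamond,\Box$ for $\Diamond_*,\Box_*$. A formula is *basic* if it contains neither $\preceq$ nor any standpoint other than $*$.

This language contains that of Gigante et al., who use negation normal form and allow $s\preceq s'$ only as a separate statement. The lower bound will hold for their language too.

### 2.2 Semantics

**Definition 2** (Structure, Satisfaction). A *structure* $\mathfrak M=\langle\Pi,\lambda\rangle$ consists of a non-empty set $\Pi$ of sequences $\sigma=\sigma_0\sigma_1\cdots$ of subsets of $\mathcal P$, and a non-empty set $\lambda(s)\subseteq\Pi$ for each $s\in\mathcal S$, with $\lambda(*)=\Pi$. For $\sigma\in\Pi$ and $i\in\mathbb N$, the Boolean clauses are as usual, and:

- $\sigma,i\models p$ iff $p\in\sigma_i$;
- $\sigma,i\models s\preceq s'$ iff $\lambda(s)\subseteq\lambda(s')$;
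- $\sigma,i\models\mathsf X\alpha$ iff $\sigma,i+1\models\alpha$;
- $\sigma,i\models\alpha\,\mathcal U\,\beta$ iff there is $j\ge i$ such that $\sigma,j\models\beta$ and $\sigma,t\models\alpha$ for all $i\le t<j$;
- $\sigma,i\models\Diamond_s\alpha$ iff $\sigma',i\models\alpha$ for some $\sigma'\in\lambda(s)$.

A finite set $\Phi$ is *satisfiable* if all its members hold at time $0$ on some sequence of some structure.

One could instead require truth on every sequence. Prefixing $\Box$ or $\Diamond$ to $\bigwedge\Phi$ reduces either version to the other, so the complexity is the same.

**Example.** Let $p$ say that a device has been withdrawn. The formula
$$\Box\mathsf Fp\ \wedge\ \Box\mathsf G(p\to\mathsf Xp)\ \wedge\ \mathsf G\Diamond\neg p$$
says that permanent withdrawal is certain, although at each moment it may not have happened yet. The sequences $\emptyset^k\{p\}^\omega$, for $k\ge 0$, form a model. In no model is there a time by which all sequences have fulfilled $\mathsf Fp$. For this reason, our translation will follow only finitely many representatives at a time.

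**Lemma 3.** *From a finite set $\Phi$ one can compute in polynomial time a basic formula $\varphi$ of size $O(|\Phi|+1)$ that is satisfiable iff $\Phi$ is.*

*Proof.* Let $S$ consist of $*$ and the standpoints in $\Phi$, and take a fresh variable $p_s$ for each $s\in S$. Obtain $\psi^\circ$ from $\psi$ by recursively replacing $\Diamond_s\alpha$ with $\Diamond(p_s\wedge\alpha^\circ)$, and $s\preceq s'$ with $\Box(p_s\to p_{s'})$. Put
$$\varphi:=\bigwedge_{\psi\in\Phi}\psi^\circ\ \wedge\ \Box p_*\ \wedge\ \bigwedge_{s\in S}\big(\Diamond p_s\wedge\Box(\mathsf Gp_s\vee\mathsf G\neg p_s)\big).$$
Call a structure *labelled* if $p_s\in\sigma_i\Leftrightarrow\sigma\in\lambda(s)$ for all $s\in S$, $\sigma\in\Pi$, and $i\in\mathbb N$. In such a structure, $\psi$ and $\psi^\circ$ are equivalent by induction, and the other conjuncts of $\varphi$ hold.

A model of $\Phi$ becomes labelled when we overwrite the values of the $p_s$. This preserves $\Phi$, since two sequences are identified only if they agree on the variables of $\Phi$ and belong to the same standpoints of $S$.

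Conversely, in a model of $\varphi$, redefine $\lambda(s):=\{\sigma\in\Pi\mid p_s\in\sigma_0\}$ for $s\in S$. The added conjuncts ensure that this gives a labelled structure. It still satisfies the basic formula $\varphi$, and hence it satisfies $\Phi$. ∎

## 3 Automating Reasoning via Translation

Fix a basic formula $\varphi$, let $C$ be its set of subformulae, and let $n=|C|$. We define an LTL formula that describes which subsets of $C$ are realised at each moment.

**Definition 4** (Atom, Successor). An *atom* is a set $a\subseteq C$ such that, for all $\neg\alpha$ and $\alpha\wedge\beta$ in $C$:

- $\neg\alpha\in a$ iff $\alpha\notin a$;
- $\alpha\wedge\beta\in a$ iff $\alpha,\beta\in a$.

For atoms $a$ and $b$, we write $a\leadsto b$ if, for all $\mathsf X\alpha$ and $\alpha\,\mathcal U\,\beta$ in $C$:

- $\mathsf X\alpha\in a$ iff $\alpha\in b$;
- $\alpha\,\mathcal U\,\beta\in a$ iff $\beta\in a$, or both $\alpha\in a$ and $\alpha\,\mathcal U\,\beta\in b$.

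An *eventuality* is a formula $e=\alpha\,\mathcal U\,\beta$ in $C$. It is *pending* in $a$ if $e\in a$ and $\beta\notin a$.

For each atom $a$ and eventuality $e$, we introduce a variable $x_a$, read "$a$ is *present*", and a variable $y^e_a$, read "$a$ is *$e$-marked*". Below, $b$ ranges over atoms, and $\mathrm{some}(\alpha)$ abbreviates $\bigvee_{b\ni\alpha}x_b$.

**Definition 5** (Translation). The LTL formula $\mathrm{tr}(\varphi)$ is the conjunction of the following, for all atoms $a$ and eventualities $e$.

- **T1.** $\mathrm{some}(\varphi)$.
- **T2.** $\mathsf G\big(x_a\to\bigvee_{a\leadsto b}\mathsf Xx_b\big)$.
- **T3.** $\mathsf G\big(\mathsf Xx_a\to\bigvee_{b\leadsto a}x_b\big)$.
- **T4.** $\mathsf G(x_a\to\mathrm{some}(\alpha))$ for $\Diamond\alpha\in a$, and $\mathsf G(x_a\to\neg\mathrm{some}(\alpha))$ for $\Diamond\alpha\in C\setminus a$.
- **T5.** $\mathsf G\big(y^e_a\to\bigvee_{a\leadsto b}\mathsf X(x_b\wedge y^e_b)\big)$, if $e$ is pending in $a$.
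- **T6.** $\mathsf{GF}\bigwedge_b(x_b\to y^e_b)\ \wedge\ \mathsf{GF}\bigwedge_b\neg y^e_b$.

Intuitively, T2 and T3 give each present atom a future and a past, and T4 interprets $\Diamond$. By T5, a mark must be passed on while its eventuality is pending. By T6, infinitely often all present atoms are marked, and infinitely often no atom is.

## 4 Soundness and Completeness

We show that $\varphi$ and $\mathrm{tr}(\varphi)$ are equisatisfiable.

### 4.1 Soundness

Fix an LTL model of $\mathrm{tr}(\varphi)$. We assemble its atoms into sequences.

**Definition 6** (Run). A *path* is a finite or infinite sequence of atoms $r_0\leadsto r_1\leadsto\cdots$ in which each $r_i$ is present at time $i$. A *run* is an infinite path on which each eventuality is non-pending infinitely often.

**Lemma 7.** *If $a$ is present at time $i$, then some run $r$ has $r_i=a$.*

*Proof.* Going backwards with T3 gives a finite path that ends in $a$ at time $i$.

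We claim that, for each eventuality $e$, every finite path has a proper extension in whose last atom $e$ is not pending. First use T2 to extend the path to a later time at which all present atoms are $e$-marked. Such a time exists by T6. Then, as long as $e$ is pending in the last atom, use T5 to append an atom that is again present and $e$-marked. This must stop, because T6 provides a later time at which no atom is $e$-marked. The claim follows.

Applying the claim to the eventualities in cyclic order, forever, produces the run. If there are no eventualities, T2 alone suffices. ∎

**Theorem 8** (Soundness). *If $\mathrm{tr}(\varphi)$ is satisfiable, then so is the basic formula $\varphi$.*

*Proof.* For each run $r$, define $\sigma^r$ by $\sigma^r_i:=r_i\cap\mathcal P$. Let $\Pi$ be the set of these sequences, and let $\lambda(s):=\Pi$ for all $s$. By T1 and Lemma 7, some run has $\varphi\in r_0$. It therefore suffices to prove, for all $\psi\in C$, runs $r$, and times $i$, that
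$$\psi\in r_i\quad\text{iff}\quad\sigma^r,i\models\psi.$$
We use induction on $\psi$. The cases of variables, $\neg$, $\wedge$, and $\mathsf X$ follow directly from the definitions.

Let $\psi=\alpha\,\mathcal U\,\beta$. Suppose that $\psi\in r_i$, and take the least $j\ge i$ such that $\psi$ is not pending in $r_j$. By the definition of $\leadsto$, we have $\alpha\in r_t$ for $i\le t<j$, and $\psi\in r_j$. Hence $\beta\in r_j$, and the induction hypothesis gives $\sigma^r,i\models\psi$. Conversely, suppose that $\sigma^r,i\models\psi$. By the induction hypothesis, there is $j\ge i$ with $\beta\in r_j$ and $\alpha\in r_t$ for $i\le t<j$. The definition of $\leadsto$ then puts $\psi$ into $r_j,r_{j-1},\dots,r_i$.

Let $\psi=\Diamond\alpha$. By T4, $\psi\in r_i$ iff some atom present at time $i$ contains $\alpha$. By Lemma 7, this holds iff $\alpha\in r'_i$ for some run $r'$. By the induction hypothesis, this is equivalent to $\sigma^r,i\models\Diamond\alpha$. ∎

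### 4.2 Completeness

In the other direction, a model tells us which atoms are present, and only the marks have to be chosen.

**Theorem 9** (Completeness). *If the basic formula $\varphi$ is satisfiable, then so is $\mathrm{tr}(\varphi)$.*

*Proof.* Take a model $\langle\Pi,\lambda\rangle$ of $\varphi$, and put $\mathrm{at}(\sigma,i):=\{\psi\in C\mid\sigma,i\models\psi\}$. These sets are atoms, and $\mathrm{at}(\sigma,i)\leadsto\mathrm{at}(\sigma,i+1)$. Let the atoms present at time $i$ be exactly the $\mathrm{at}(\sigma,i)$ with $\sigma\in\Pi$. Then T1–T4 hold.

We treat each eventuality $e=\alpha\,\mathcal U\,\beta$ separately, defining its marks on consecutive finite blocks of time. The first block starts at $0$. When a block starts at $i$, choose for each atom $a$ present at $i$ one *representative* $\sigma\in\Pi$ with $\mathrm{at}(\sigma,i)=a$. Let $d_\sigma$ be the least $t\ge i$ such that $e$ is not pending in $\mathrm{at}(\sigma,t)$. It exists because, if $e$ is pending at $i$, then $\beta$ holds later on $\sigma$.

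There are finitely many representatives, so we may end the block at time $1+\max_\sigma d_\sigma$. At each time $t$ in the block, we $e$-mark exactly the atoms $\mathrm{at}(\sigma,t)$ for which $\sigma$ is a representative and $t\le d_\sigma$.

All present atoms are marked at the first moment of each block, and none is marked at the last. This gives T6. If $e$ is pending in an atom marked at time $t$, then that atom is $\mathrm{at}(\sigma,t)$ for a representative with $t<d_\sigma$. Its successor $\mathrm{at}(\sigma,t+1)$ is present and marked at time $t+1$. This gives T5. ∎

## 5 Computational Complexity

The upper bound now follows from the PSPACE bound for LTL (Sistla and Clarke 1985). The shape of $\mathrm{tr}(\varphi)$ also allows a direct argument.

**Lemma 10.** *Satisfiability of a finite set $\Phi$ of SLTL formulae is decidable in space $2^{O(|\Phi|)}$.*

*Proof.* By Lemma 3 and Theorems 8 and 9, it suffices to test $\mathrm{tr}(\varphi)$. There are at most $2^n$ atoms, so this formula can be written down in time $2^{O(n)}$.

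Consider the graph whose vertices are the valuations of its variables. There is an edge from $u$ to $u'$ if the formulae under $\mathsf G$ in T2–T5 hold when $u$ is the current state and $u'$ the next. The models of $\mathrm{tr}(\varphi)$ are the infinite walks that start at a vertex satisfying T1 and meet each of the at most $2n$ propositional conditions in T6 infinitely often. As the graph is finite, such a walk exists iff some vertex satisfying T1 reaches a closed walk of positive length that meets all these conditions.

We guess this finite walk step by step. We store only the current edge, the first vertex of the closed walk, and one bit for each condition. This takes space $2^{O(n)}$. Savitch's theorem, $\mathrm{NSPACE}(g)\subseteq\mathrm{DSPACE}(g^2)$ for space-constructible $g\ge\log$ (Savitch 1970), makes the procedure deterministic. ∎

For the lower bound, we write a computation along one sequence and let other sequences carry symbols from each configuration to the next.

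**Lemma 11.** *Satisfiability is EXPSPACE-hard, already for basic formulae.*

*Proof.* Let $M$ be a deterministic Turing machine with one two-way infinite tape that decides a given language in EXPSPACE. Let halting configurations repeat forever. For an input $z$, choose $N=2^k$, where $k\ge2$ is a sufficiently large polynomial in $|z|$. We may assume that the input and the head start at cell $1$, and that both stay within cells $1,\dots,N-3$.

*The computation as a word.* Let $\Gamma$ consist of the tape symbols, including the blank $B$, and the pairs (state, tape symbol), which indicate the head. Write each configuration as the contents of the $N-1$ cells $0,\dots,N-2$, and concatenate the successive configurations into $w=w_0w_1\cdots\in\Gamma^\omega$. Then:

- **(a)** $w_0\cdots w_{N-1}=v_0\cdots v_{m-1}B^{N-m}$, where $m=|z|+2<N$ and $v_j$ is the initial content of cell $j$;
- **(b)** $w_{i+N}=f(w_i,w_{i+1},w_{i+2})$ for all $i\ge0$;
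- **(c)** $M$ accepts iff $w$ contains no letter from the set $R$ of pairs with a rejecting state.

Here $f:\Gamma^3\to\Gamma$ gives the next content of the middle one of three adjacent cells. For (b), note that positions $i+1$ and $i+N$ describe the same cell in consecutive configurations. The equation also holds at the borders between configurations, since the two end cells are always blank, like the cells beyond them.

*The formula.* We use the letters of $\Gamma$ as variables, together with counter bits $c_0,\dots,c_{k-1}$. For $\gamma\in\Gamma$, define
$$\begin{aligned}
\mathit{zero}&:=\textstyle\bigwedge_{j<k}\neg c_j,\\
\mathit{clock}&:=\mathit{zero}\wedge\mathsf G\textstyle\bigwedge_{j<k}\big((\mathsf Xc_j\leftrightarrow\neg c_j)\leftrightarrow\bigwedge_{h<j}c_h\big),\\
\mathit{later}(\gamma)&:=\Diamond\big(\mathit{clock}\wedge\mathsf X(\neg\mathit{zero}\ \mathcal U\ (\mathit{zero}\wedge\Box\gamma))\big).
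\end{aligned}$$
The formula $\mathit{clock}$ says that the counter is now $0$ and increases by one modulo $N$ at every step. It thus returns to $0$ for the first time after exactly $N$ steps. Consequently, in any structure:

> (†) If $\mathit{later}(\gamma)$ holds at time $i$, then $\gamma$ holds on every sequence at time $i+N$.

Let $\varphi_z$ be the conjunction of three formulae that mirror (a)–(c):

- **(A)** $\mathit{clock}\wedge\bigwedge_{j<m}\mathsf X^jv_j\wedge\mathsf X^m(B\ \mathcal U\ \mathit{zero})$;
- **(B)** $\mathsf G\bigwedge_{\gamma_0,\gamma_1,\gamma_2\in\Gamma}\big(\gamma_0\wedge\mathsf X\gamma_1\wedge\mathsf{XX}\gamma_2\to\mathit{later}(f(\gamma_0,\gamma_1,\gamma_2))\big)$;
- **(C)** $\mathsf G\bigwedge_{\gamma\in R}\neg\gamma$.

This formula has polynomial length and is computable from $z$ in logarithmic space. The same holds for its negation normal form, since $\leftrightarrow$ is nested only twice.

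*Correctness.* Suppose that $\sigma,0\models\varphi_z$. We show by induction that $w_i\in\sigma_i$ for all $i$. For $i<N$, this follows from (A) and (a). If it holds at $i$, $i+1$, and $i+2$, then (B), (b), and (†) give it at $i+N$. Now (C) implies that $w$ has no letter in $R$, so $M$ accepts.

Conversely, suppose that $M$ accepts. Take $N$ sequences $\sigma^0,\dots,\sigma^{N-1}$, where at time $i$ the sequence $\sigma^d$ has $w_i$ as its only letter and $(i-d)\bmod N$ as its counter value. Then (A) and (C) hold on $\sigma^0$. At each time $i$, the sequence $\sigma^{i\bmod N}$ witnesses $\mathit{later}(w_{i+N})$. By (b), formula (B) holds as well. ∎

**Theorem 12.** *SLTL satisfiability is EXPSPACE-complete. In particular, it is not in PSPACE.*

*Proof.* Lemmas 10 and 11 give the first statement. The second follows because $\mathrm{PSPACE}\subsetneq\mathrm{EXPSPACE}$ by the space hierarchy theorem (Stearns, Hartmanis, and Lewis 1965). ∎

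## 6 Concluding Remarks

We have derived the complexity of SLTL from one translation and one encoding of computations, without using any theorem about product logics.

The original PSPACE argument fails in Lemma 27 of Gigante et al., a step already questioned by Demri and Wałęga. It infers that a tableau node has polynomially many constraint sets because none contains another, but such a family can be exponentially large. Demri and Wałęga (2024, Theorem 11) show that PSPACE-completeness does hold when no temporal operator occurs within a standpoint modality.

We have not reproved the correctness of the original tableau calculus. The translation does, however, serve its purpose of bringing LTL reasoners to bear on SLTL. Any sound, complete, and terminating calculus for LTL, such as the tree-shaped tableau of Reynolds (2016), decides SLTL satisfiability when applied to $\mathrm{tr}(\varphi)$. By Theorem 12, no polynomial-time translation could take its place.
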